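# Sharp Limits on Feature Dependence in the Compositional Kernel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional kernel model of Ruan, Liu and Jordan selects variables by minimizing a kernel ridge objective over coordinate weights. For small ridge, its global minimizers find exactly the relevant variables, provided these are independent of the irrelevant ones. Whether independence is necessary was left open. We give exact answers for three classes of designs. For the Laplace kernel and full-support designs of sublinear conditional growth, all smooth compactly supported signals are recovered if and only if each irrelevant variable is independent of the relevant ones. For Gaussian designs and any $\ell_1$- or $\ell_2$-type kernel, all signals are recovered if and only if each irrelevant variable regresses on at most one relevant variable, whatever the size of the correlations. For the Laplace kernel and weak smooth dependence on a cube, the exact condition is additivity.

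## 1 Introduction

A simple way to let a kernel method learn features is to give each coordinate a weight and train the weights together with the predictor. Ruan, Liu and Jordan [1] study the resulting population objective

$$\mathcal J(\beta,\lambda)=\min_{f\in H}\ \mathbb E[(Y-f(\beta\circ X))^2]+\lambda\|f\|_H^2 ,$$

where $H$ is a translation-invariant reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ and $\circ$ is the coordinatewise product.

Let $S$ be the smallest set with $\mathbb E[Y|X]=\mathbb E[Y|X_S]$. Suppose that $X_S$ and $X_{S^c}$ are independent. Under nondegeneracy conditions, every global minimizer of $\mathcal J(\cdot,\lambda)$ is then supported in $S$, and its support equals $S$ for small $\lambda$ [1, Theorems 5 and 7]. The authors explain why the nondegeneracy conditions are needed, and leave the necessity of independence open [1, Section 3.2.4]. We take up that question in the following form.

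> For which laws of $X$ does exact recovery hold, whatever the regression function?

### 1.1 Overview of Main Results

One might expect weak dependence to be harmless and strong dependence to be harmful. Neither is true in general. We call the law of $X$ the *design* and the regression function the *signal*.

- (*Independence Is Necessary*, Section 3). Consider designs with a positive density on $\mathbb R^d$. If $\mathbb E[\|X_{S^c}\|\mid X_S]$ is bounded, elimination at every $\lambda$ requires independence of $X_S$ and $X_{S^c}$, for every kernel in the two families of [1] (Theorem 1). For the Laplace kernel, suppose only that this conditional moment grows sublinearly. Then all smooth compactly supported signals are recovered for small $\lambda$ if and only if each irrelevant variable is independent of $X_S$ (Theorem 3). Sublinear growth cannot be relaxed to linear growth.

- (*Gaussian Designs Obey a Sparsity Condition*, Section 4). For $X\sim\mathsf N(0,\Sigma)$, all signals are recovered if and only if each row of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ has at most one nonzero entry (Theorem 4). For example, let $X_1,X_2,Z$ be independent standard normals and $S=\{1,2\}$. The near-copy $X_3=X_1+10^{-6}Z$ is never selected. The nearly independent variable $X_3=10^{-6}(X_1+X_2)+Z$ is selected, for a suitable smooth signal, at every small $\lambda$. This happens with both the Laplace and the Gaussian kernel.

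- (*Thresholding Does Not Repair the Failure*, Section 5). Suppose the sparsity condition fails and the kernel is of $\ell_1$-type. For a Baire-generic square-integrable signal, there is a sequence $\lambda_n\to0$ along which all relevant weights tend to zero, while the largest irrelevant weight stays bounded below (Theorem 5).

- (*Bounded Designs Tolerate Exactly Additive Dependence*, Section 6). On a cube, let the conditional density of the irrelevant variable be a small smooth perturbation of the uniform density. The Laplace kernel recovers all signals if and only if the perturbation is additive in the relevant variables (Theorem 6).

### 1.2 Related Work

Two lines of work are closest to ours.

- (*Kernel feature selection under dependence*). The model of [1] develops that of [2]. Jordan, Liu and Ruan [3] allow weak dependence for a related metric learning objective, below a threshold that depends on the signal. They also remark that, with one relevant and one dependent irrelevant variable, false selection is hard to produce numerically. For global minimizers of $\mathcal J$, Theorem 4 rules it out for Gaussian pairs, while Theorem 3 produces it for many other pairs. For the full-matrix model, independent noise is removed at global minimizers [4, 5], and Chen, Li, Liu and Ruan [4] use an additional invariance to allow Gaussian designs with general covariance. Theorem 4 identifies exactly when such an extension holds for diagonal weights. The counterexamples in [6] concern a different objective and missed relevant variables.

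- (*Irrepresentable conditions*). The population Lasso with small penalty recovers every linear signal supported on $S$ if the rows of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$ have $\ell_1$ norm less than one [7, 8]. Bach [9] gives analogues for the group Lasso and multiple kernel learning. Theorem 2 is an analogue for the nonconvex objective $\mathcal J$. In Theorem 4, the $\ell_1$ norm of a row is replaced by its number of nonzero entries.

### 1.3 Technical Contributions

We use the first variation formula of [1]. Reading the support from the limit of a dual solution is familiar from convex problems [7, 9, 10], and the positive half of Theorem 2 follows the sharpness arguments of [3, 4].

The new ingredient in the negative results is a two-scale signal. A broad component forces some relevant weights to be small. A small second component is then expensive to fit, and an irrelevant variable can fit part of it at lower cost. For the positive results, we transfer weight from irrelevant to relevant coordinates and show that the kernel increases as a quadratic form.

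### 1.4 Notation

Fix a nonempty proper subset $S\subset\{1,\dots,d\}$, and put $s=|S|$, $U=X_S$ and $V=X_{S^c}$. The density of $U$ is $p$. Primes on random variables denote independent copies. On functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb P_X)$. For $I\subset S$, write $\partial_I=\prod_{i\in I}\partial_i$. The Fourier transform is $\hat f(\omega)=\int f(u)e^{-i\omega\cdot u}du$.

## 2 Preliminaries

### 2.1 Kernels, Designs and Signals

As in [1], an *$\ell_q$-type kernel*, for $q\in\{1,2\}$, has the form

$$K(x)=\psi(\|x\|_q^q),\qquad \psi(r)=\int e^{-tr}\mu(dt),$$

where $\mu$ is a probability measure on an interval $[t_-,t_+]\subset(0,\infty)$. Taking $\mu=\delta_1$ gives the Laplace kernel ($q=1$) and the Gaussian kernel ($q=2$).

Signs of weights do not matter, so we write $\beta=(b,c)\in[0,\infty)^S\times[0,\infty)^{S^c}$. Put $K_b(u)=K(b\circ u,0)$. Let $\|\cdot\|_b$ be the norm of the RKHS of $K_b$ on the support of $U$. We write $b>0$ when all entries of $b$ are positive.

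Every design below has a positive density on $\mathbb R^d$ or on $[0,1]^d$. A *signal* is a function $F\in L^2(\mathbb P_U)$ that is not almost surely a function of a proper subset of the coordinates of $U$. We assume $\mathbb E[Y^2]<\infty$ and $\mathbb E[Y|X]=F(U)$. As in [1, Section 3], $Y$ need not be centered.

**Definition 1.** A signal is *recovered* if, for all sufficiently small $\lambda$, every global minimizer of $\mathcal J(\cdot,\lambda)$ has support $S$. It is *overselected* if, for all sufficiently small $\lambda$, every global minimizer has $c\ne0$.

We use three facts from [1].

- **(F1)** Functions in $H$ are continuous and vanish at infinity, and $H$ is dense in $L^2(\nu)$ for every probability measure $\nu$ [1, Lemmas 1 and 2].
- **(F2)** $\mathcal J(\cdot,\lambda)$ tends to $\mathbb E[Y^2]$ at infinity and attains its minimum, which is less than $\mathbb E[Y^2]$ [1, Theorem 2 and Lemma 7].
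- **(F3)** For small $\lambda$, every global minimizer has $b>0$ [1, Theorem 6].

The last is stated in [1] under independence, but does not need it. If $b_i=0$, the excess $\mathcal J-\mathbb E[(Y-F(U))^2]$ is at least the squared distance from $F$ to the functions of $(X_k)_{k\ne i}$. This distance is positive because the density is positive on a product set. At $\beta=\mathbf 1$, the excess tends to zero with $\lambda$, by (F1).

### 2.2 Duality and First Variation

Define the normalized objective

$$\mathcal E_\lambda(\beta)=\frac{\mathcal J(\beta,\lambda)-\mathbb E[(Y-F(U))^2]}{\lambda}=\min_{f\in H}\ \frac1\lambda\|F-f(\beta\circ\cdot)\|^2+\|f\|_H^2 .$$

Let $T_\beta g(x)=\mathbb E[K(\beta\circ(x-X))g(X)]$ and $g_{\beta,\lambda}=(T_\beta+\lambda)^{-1}F$. When $c=0$, the function $g=g_{(b,0),\lambda}$ depends only on $U$. For $j\notin S$ we then set

$$\Gamma_j(b,\lambda)=\mathbb E\Big[g(U)g(U')\,\big|\psi'(\|b\circ(U-U')\|_q^q)\big|\,|X_j-X_j'|^q\Big].$$

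The next two lemmas are routine, and their proofs are in the Appendix.

**Lemma 1.** *We have*

$$\mathcal E_\lambda(\beta)=\max_{g\in L^2(\mathbb P_X)}\ 2\langle F,g\rangle-\lambda\|g\|^2-\langle g,T_\beta g\rangle, \tag{2.1}$$

*with maximizer $g=g_{\beta,\lambda}$. For this $g$ and every $\tilde\beta$,*

$$\mathcal E_\lambda(\tilde\beta)-\mathcal E_\lambda(\beta)\ge\langle g,(T_\beta-T_{\tilde\beta})g\rangle. \tag{2.2}$$

*If $\mathbb E\|X\|^{2q}<\infty$ and $(b,0)$ is a global minimizer, then $\Gamma_j(b,\lambda)\ge0$ for all $j\notin S$.*

### 2.3 The Small-Ridge Limit

Let $\mathcal E_0(\beta)=\inf\{\|f\|_H^2: f(\beta\circ X)=F(U)\text{ a.s.}\}$ and $\mathcal E_*=\inf_\beta\mathcal E_0(\beta)$. By the restriction theorem for reproducing kernels [11], $\mathcal E_0(b,0)=\|F\|_b^2$ for continuous $F$.

**Lemma 2.** *Suppose $\mathcal E_*<\infty$. Let $\lambda_n\to0$, let $\beta_n$ minimize $\mathcal E_{\lambda_n}$, and put $g_n=g_{\beta_n,\lambda_n}$ and $F_n=T_{\beta_n}g_n$.*

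*(a) We have $\langle g_n,T_{\beta_n}g_n\rangle\le\mathcal E_*$ and $\|F_n-F\|\to0$. A subsequence of $\beta_n$ converges to a minimizer of $\mathcal E_0$.*

*(b) If $X$ has support $\mathbb R^d$, and $F$ is continuous and vanishes at infinity, then $\mathcal E_0(b,c)<\infty$ forces $b>0$ and $c=0$.*

### 2.4 The Laplace Norm

For the Laplace kernel and $b>0$, put $L_b=\prod_{i\in S}(b_i^2-\partial_i^2)/(2b_i)$. Taking Fourier transforms shows that, for $F\in C_c^\infty(\mathbb R^S)$,

$$K_b*L_bF=F,\qquad \|F\|_b^2=2^{-s}\sum_{I\subset S}\frac{\prod_{i\in S\setminus I}b_i}{\prod_{i\in I}b_i}\int(\partial_IF)^2 . \tag{2.3}$$

If $F\neq0$, all these integrals are positive. Hence $\|F\|_b^2$ is strictly convex and coercive in $(\log b_i)_{i\in S}$. We denote its unique minimizer by $b_F$ and put $\rho_F=L_{b_F}F$. The same notation applies to functions of a subset of the coordinates.

## 3 Necessity of Independence

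This section asks whether independence can be weakened for designs of full support.

**Assumption 3.1.** $X$ has a continuous positive density on $\mathbb R^d$, and $\mathbb E\|X\|^2<\infty$.

Under this assumption, $p$ is bounded below on compact sets, and every nonzero bounded function of compact support is a signal.

### 3.1 Irrelevant Feature Elimination

We begin with a converse to [1, Theorem 5].

**Theorem 1.** *Let $K$ be any $\ell_1$- or $\ell_2$-type kernel. Suppose Assumption 3.1 holds and $\mathbb E[\|V\|\mid U]$ is bounded. If $U$ and $V$ are not independent, then for every sufficiently small $\lambda$ there is a bounded signal for which all global minimizers of $\mathcal J(\cdot,\lambda)$ have $c\ne0$.*

*Proof.* By dependence, there is a bounded compactly supported $\phi$ with

$$\mathbb E\phi(U)=0,\qquad \|\phi\|=1,\qquad \delta:=\|\mathbb E[\phi(U)|V]\|^2>0.$$

Take a nonzero odd $\rho\in C_c^\infty(\mathbb R^S)$. The function $Q(\theta)=\iint\rho(u)\rho(u')K_\theta(u-u')\,du\,du'$ is continuous, is positive for $\theta>0$, and vanishes at infinity. Scale $\rho$ so that $\max Q=Q(\theta_*)=2$.

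For large $R$, put

$$g_R(u)=\frac{R^{-s}\rho(u/R)}{p(u)},\qquad F=\phi+\sqrt\lambda\,g_R,\qquad h_\beta=\mathbb E[g_R(U)K(\cdot-\beta\circ X)]\in H.$$

The gain $\mathcal G(\beta)=\mathbb E[Y^2]-\mathcal J(\beta,\lambda)$ equals

$$\max_{f\in H}\ 2\mathbb E[\phi(U)f(\beta\circ X)]-\mathbb E[f(\beta\circ X)^2]+\|h_\beta\|_H^2-\|h_\beta-\sqrt\lambda f\|_H^2. \tag{3.1}$$

First let $\beta=(\theta/R,0)$, so that $\|h_\beta\|_H^2=Q(\theta)$. The first two terms of (3.1) sum to at most $1$. Thus $\mathcal G\le2$ outside the compact set $\{Q\ge1\}$. On that set, dropping the second term gives

$$\mathcal G(\beta)\le\big(\sqrt2+\lambda^{-1/2}\langle\phi,T_\beta\phi\rangle^{1/2}\big)^2,$$

and $\langle\phi,T_\beta\phi\rangle\to(\mathbb E\phi(U))^2=0$ uniformly as $R\to\infty$. Hence $\limsup_R\sup_b\mathcal G(b,0)\le2$.

Now let $\beta=(\theta_*/R,\tau\mathbf 1)$ with $\tau>0$ small. The function $h=h_{(\theta_*/R,0)}$ does not depend on $R$, and $h(0,v)=0$ for all $v$ because $\rho$ is odd. Since $1-K(x)=O(\|x\|)$, the moment assumption gives

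$$\|h_\beta-h\|_H\le\mathbb E\big[|g_R(U)|\sqrt{2-2K(0,\tau V)}\big]\le C\sqrt\tau,$$

with $C$ independent of $R$, $\tau$ and $\lambda$. By (F1), choose $f_1\in H$ with

$$2\mathbb E[\phi(U)f_1(0,\tau V)]-\mathbb E[f_1(0,\tau V)^2]\ge\delta/2.$$

Insert $f=\lambda^{-1/2}h+f_1$ in (3.1). As $R\to\infty$, $f(\beta\circ X)$ converges boundedly to $f_1(0,\tau V)$. Therefore

$$\liminf_{R\to\infty}\mathcal G(\beta)\ge\frac\delta2+(\sqrt2-C\sqrt\tau)^2-(C\sqrt\tau+\sqrt\lambda\|f_1\|_H)^2.$$

Fix $\tau$ with $2C\sqrt{2\tau}<\delta/2$. The right side exceeds $2$ for all small $\lambda$, and a large $R$ gives the required signal. ∎

The signal in Theorem 1 depends on $\lambda$. To settle the question about exact recovery, we need one signal that fails for all small $\lambda$.

### 3.2 An Irrepresentable Condition

For the rest of Section 3, $K$ is the Laplace kernel. Put $D_j(u,u')=\mathbb E[|X_j-X_j'|\mid U=u,U'=u']$. For nonzero $F\in C_c^\infty(\mathbb R^S)$, define

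$$\Gamma_j^*(F)=\iint\rho_F(u)\rho_F(u')K_{b_F}(u-u')D_j(u,u')\,du\,du'.$$

This number depends on the design only through the conditional law of $X_j$ given $U$.

**Theorem 2.** *Suppose Assumption 3.1 holds, and let $F\in C_c^\infty(\mathbb R^S)$ be nonzero. If $\Gamma_j^*(F)>0$ for all $j\notin S$, then $F$ is recovered. If $\Gamma_j^*(F)<0$ for some $j\notin S$, then $F$ is overselected.*

*Proof.* By Lemma 2, any choice of global minimizers $(b_\lambda,c_\lambda)$ converges to $(b_F,0)$ as $\lambda\to0$.

We next find the limit of the dual solution as $(b,\lambda)\to(b_F,0)$. Write $T=T_{(b,0)}$. For $\phi\in C_c^\infty$, the function $\phi^b=L_b\phi/p$ depends continuously on $b$ in $L^2(\mathbb P_U)$, and $T\phi^b=\phi$ by (2.3). Thus

$$\|\lambda(T+\lambda)^{-1}\phi\|\le\lambda\|\phi^b\|\to0.$$

The operators $\lambda(T+\lambda)^{-1}$ are contractions and $C_c^\infty$ is dense, so they tend strongly to zero on $L^2(\mathbb P_U)$. Consequently

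$$g_{(b,0),\lambda}=F^b-\lambda(T+\lambda)^{-1}F^b\ \longrightarrow\ \rho_F/p\quad\text{in }L^2(\mathbb P_U).$$

Since $X_j$ is square integrable, $\Gamma_j(b_\lambda,\lambda)\to\Gamma_j^*(F)$.

If this limit is negative for some $j$, Lemma 1 gives $c_\lambda\ne0$ for small $\lambda$.

Suppose all the limits are positive. Dominated convergence gives, as $c\to0$,

$$1-e^{-\sum_jc_j|X_j-X_j'|}=\sum_jc_j|X_j-X_j'|+o(\|c\|)\quad\text{in }L^2(\mathbb P_X\otimes\mathbb P_X).$$

By (2.2) and the boundedness of the dual solutions,

$$0\ge\mathcal E_\lambda(b_\lambda,c_\lambda)-\mathcal E_\lambda(b_\lambda,0)\ge\sum_{j\notin S}c_{\lambda,j}\big(\Gamma_j^*(F)+o(1)\big).$$

Hence $c_\lambda=0$ for small $\lambda$. ∎

### 3.3 Exact Feature Set Identification

Say that $X_j$ has *growth $o(R^k)$* if

$$\operatorname*{ess\,sup}_{\|u\|\le R}\ \mathbb E[|X_j|\mid U=u]=o(R^k)\qquad(R\to\infty).$$

**Theorem 3.** *Suppose Assumption 3.1 holds, and let $K$ be the Laplace kernel.*

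*(a) Suppose every $X_j$, $j\notin S$, has growth $o(R)$. If each such $X_j$ is independent of $U$, then every nonzero $F\in C_c^\infty$ is recovered. Otherwise some $F\in C_c^\infty$ is overselected.*

*(b) Suppose some $X_j$, $j\notin S$, has growth $o(R^2)$. Suppose also that, for some $v$ and some distinct $i,i'\in S$, the distribution $\partial_i\partial_{i'}\mathbb P(X_j\le v\mid U=u)$ is nonzero. Then some $F\in C_c^\infty$ is overselected.*

**Remark 1.** With one irrelevant variable, the condition in (a) is exactly the independence assumption of [1]. The growth condition holds for $X_2=\epsilon\tanh X_1+Z$, and for every positive continuous density that agrees with the standard Gaussian outside a compact set. It cannot be weakened to $O(R)$, because correlated Gaussian pairs recover every signal (Theorem 4).

*Proof.* If $X_j$ is independent of $U$, then $\Gamma_j^*(F)=\mathbb E|X_j-X_j'|\,\|F\|_{b_F}^2>0$. Theorem 2 gives the positive assertion.

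Put $G_v(u)=\mathbb P(X_j\le v\mid U=u)$ and $m(u)=\mathbb E[|X_j|\mid U=u]$. In both remaining cases there are $j$, $v$ and a set $I\subset S$ of size $k\in\{1,2\}$ such that $X_j$ has growth $o(R^k)$ and $\partial_IG_v\ne0$. By Theorem 2, it suffices to construct $F$ with $\Gamma_j^*(F)<0$. Write $u=(y,z)$ with $y=u_I$. If $I=S$, omit $z$ and read $\zeta=\rho_\zeta=1$ below.

**Step 1: the local component.** We claim that $\partial_I^2G_v\ne0$. After mollification, all derivatives of $G_v$ are bounded, and a bounded function that is affine in one variable is constant in it. Applying this once for each $i\in I$ shows that $\partial_I^2G_v=0$ would imply $\partial_IG_v=0$.

Tensor products span a dense set of test functions, and $G_v$ is right-continuous in $v$. So there is $\phi\in C_c^\infty(\mathbb R^I)$ for which

$$M_v(z)=\int\partial_I^2\phi(y)\,G_v(y,z)\,dy$$

is nonzero on a set of pairs $(v,z)$ of positive measure.

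Take a nonzero $\zeta\in C_c^\infty(\mathbb R^{S\setminus I})$. The function $\rho_\zeta$ is nonzero on an open set and translates with $\zeta$. After a translation, we may therefore assume that $w_v(z)=\rho_\zeta(z)M_v(z)$ is nonzero on a set of positive measure.

Put $\nu(u)=\partial_I^2\phi(y)\rho_\zeta(z)$. We have $\int\nu\,dy=0$ and

$$D_j(u,u')=\int\big[G_v(u)+G_v(u')-2G_v(u)G_v(u')\big]dv,$$

where the integrand is nonnegative. Since $D_j\le m(u)+m(u')$ is locally bounded, Fubini's theorem gives

$$\gamma:=\iint\nu(u)\nu(u')K_{b_\zeta}(z-z')D_j(u,u')\,du\,du'=-2\iiint w_v(z)w_v(z')K_{b_\zeta}(z-z')\,dz\,dz'\,dv.$$

The kernel has a positive Fourier transform, so $\gamma<0$.

**Step 2: the two-scale signal.** Take a nonzero $\chi\in C_c^\infty((1,2)^I)$ and set

$$F_R(y,z)=\big[\chi(y/R)+R^{-k/2}\phi(y)\big]\zeta(z).$$

For large $R$, the two terms have disjoint supports. For $b=(\theta/R,b')$, formula (2.3) then gives

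$$\|F_R\|_b^2=\big(\|\chi\|_\theta^2+R^{-k}\|\phi\|_{\theta/R}^2\big)\|\zeta\|_{b'}^2.$$

The first factor is bounded in $R$ at $\theta=\mathbf 1$, and $\|\chi\|_\theta^2$ is coercive in $\log\theta$. Hence the optimal weight is $b=(\theta_R/R,b_\zeta)$, with $\theta_R$ in a fixed compact subset of $(0,\infty)^I$.

Applying $L_b$ gives $\rho_{F_R}=\rho_1+\rho_2$, where

$$\rho_1=R^{-k}(L_{\theta_R}\chi)(y/R)\,\rho_\zeta(z),\qquad \rho_2=\kappa_RR^{k/2}\big(\nu+O(R^{-2})\big),\qquad \kappa_R=\prod_{i\in I}\frac{-1}{2\theta_{R,i}}.$$

The function $\rho_1$ has bounded $L^1$ norm and is supported in $\|u\|\le CR$. The function $\rho_2$ is supported in a fixed compact set, and its error term is uniform.

**Step 3: the sign.** Let $B$ be the bilinear form with kernel $K_b(u-u')D_j(u,u')$. The growth condition gives $B(\rho_1,\rho_1)=o(R^k)$. Since $K_b(u-u')\to K_{b_\zeta}(z-z')$ locally uniformly,

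$$B(\rho_2,\rho_2)=\kappa_R^2R^k(\gamma+o(1)).$$

For the cross term, the inequality $|D_j(u,u')-m(u)|\le m(u')$ gives

$$B(\rho_1,\rho_2)=\int\rho_1\,m\,(K_b*\rho_2)\,du+O(R^{k/2}).$$

The integral is zero, because $K_b*\rho_2=R^{-k/2}\phi\,\zeta$ vanishes on the support of $\rho_1$. Altogether,

$$\Gamma_j^*(F_R)=\kappa_R^2R^k(\gamma+o(1)),$$

which is negative for large $R$. ∎

## 4 Gaussian Designs I: An Exact Characterization

Correlated Gaussian variables have linear growth, so they lie just outside Theorem 3(a). In this section and the next, $X\sim\mathsf N(0,\Sigma)$ with $\Sigma\succ0$. Write

$$V=AU+Z,\qquad A=\Sigma_{S^cS}\Sigma_{SS}^{-1},$$

where $Z\sim\mathsf N(0,\Omega)$ is independent of $U$ and $\Omega\succ0$.

Write $K(x)=\mathbb Ee^{iW\cdot x}$, where $W$ has a density. For $g\in L^2(\mathbb P_U)$ and $\rho=gp$, averaging over $Z$ gives

$$\langle g,T_{(b,c)}g\rangle=Q_\rho(b,c):=\mathbb E\Big[\big|\hat\rho(b\circ W_S+A^\top\xi)\big|^2e^{-\xi^\top\Omega\xi}\Big],\qquad \xi=c\circ W_{S^c}. \tag{4.1}$$

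**Theorem 4.** *For every $\ell_1$- or $\ell_2$-type kernel, the following are equivalent.*

*(i) Each row of $A$ has at most one nonzero entry.*

*(ii) For every signal and every $\lambda>0$, every global minimizer has $c=0$.*

*(iii) Every signal is recovered.*

*If (i) fails and the kernel is Laplace or of $\ell_2$-type, then some signal in the Schwartz class is overselected.*

**Remark 2.** Global minimizers are stationary, and the irrelevant variables here are Gaussian. So independence cannot be dropped from the result on stationary points in [1, Corollary 1] either.

### 4.1 Proof of Sufficiency

Assume (i). Given $(b,c)$ with $c\ne0$, define $\tilde b$ by

$$\tilde b_i^{\,q}=b_i^q+\sum_{j\notin S}c_j^q|A_{ji}|^q.$$

Condition (i) gives $K(b\circ u,c\circ Au)=K_{\tilde b}(u)$ for all $u$. Thus deleting the exponential factor from (4.1) yields exactly $Q_\rho(\tilde b,0)$. That factor is almost surely less than $1$.

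Take $g=g_{(\tilde b,0),\lambda}$. By (2.2),

$$\mathcal E_\lambda(b,c)-\mathcal E_\lambda(\tilde b,0)\ge Q_\rho(\tilde b,0)-Q_\rho(b,c)\ge0,$$

and the last inequality is strict unless $Q_\rho(\tilde b,0)=0$. In the exceptional case $g=F/\lambda$, so $\mathcal E_\lambda(\tilde b,0)=\|F\|^2/\lambda$. This exceeds the minimum by (F2). In either case $(b,c)$ is not a global minimizer, which proves (ii). By (F3), (ii) implies (iii). ∎

### 4.2 Proof of Necessity

Suppose that row $j$ of $A$, denoted $a$, has at least two nonzero entries. Put $\sigma^2=\Omega_{jj}$. After relabeling and reflecting coordinates, all $a_i\ge0$ and $a_1a_2>0$.

**The $\ell_1$-type kernels.** We have $\mathbb P(X_j\le v\mid U=u)=\Phi((v-a\cdot u)/\sigma)$, where $\Phi$ is the standard normal distribution function. Its derivative $\partial_1\partial_2$ is nonzero, so Theorem 3(b) handles the Laplace kernel. For general $\ell_1$-type kernels, Theorem 5 below shows that (iii) fails.

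**The $\ell_2$-type kernels.** Let $F\neq0$ be any real function whose Fourier transform is smooth and supported in $[\delta,2\delta]^S\cup[-2\delta,-\delta]^S$, where $\delta>0$ and

$$\delta^2<\frac{a_1a_2\,t_-}{8\sigma^2t_+}. \tag{4.2}$$

We show that $F$ is overselected. The Fourier transform of $K_b$ is

$$k_b=\int k_{b,t}\,\mu(dt),\qquad k_{b,t}(\omega)=\prod_{i\in S}\frac{\sqrt{\pi/t}}{b_i}\,e^{-\omega_i^2/(4tb_i^2)}.$$

Put $\tau_b=k_b^{-1}\int t^{-1}k_{b,t}\,\mu(dt)$, so that $0<\tau_b\le1/t_-$.

Suppose $F$ is not overselected. Then there are global minimizers $(b_n,0)$ at some $\lambda_n\to0$. By Lemma 2, we may assume that $b_n\to b>0$, where $b$ minimizes

$$\|F\|_b^2=(2\pi)^{-s}\int|\hat F|^2/k_b$$

with value $\mathcal E_*$. Put $h=(2\pi)^{-s/2}\hat F/\sqrt{k_b}$. Differentiating in $b_i$ gives

$$\int|h|^2\tau_b\,\omega_i^2\,d\omega=2b_i^2\,\mathcal E_*. \tag{4.3}$$

Let $h_n=(2\pi)^{-s/2}\sqrt{k_{b_n}}\,\widehat{g_np}$. By Lemma 2, $\int|h_n|^2\le\mathcal E_*$. Also,

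$$F_n(u)=(2\pi)^{-s/2}\int h_n\sqrt{k_{b_n}}\,e^{i\omega\cdot u}d\omega.$$

Since $\sqrt{k_{b_n}}\to\sqrt{k_b}$ in $L^2(d\omega)$ and $\|F_n-F\|\to0$, every weak limit of $h_n$ equals $h$.

The quantity $\Gamma_j(b_n,\lambda_n)$ is the quadratic form of $g_np$ with convolution kernel

$$\big(2\sigma^2+(a\cdot u)^2\big)\int te^{-t\|b_n\circ u\|_2^2}\mu(dt).$$

Under the Fourier transform, multiplication by $(a\cdot u)^2$ becomes $-(a\cdot\nabla)^2$. Lemma 1 therefore gives

$$0\le\Gamma_j(b_n,\lambda_n)\le\mathcal E_*\Big(2\sigma^2t_++\sum_i\frac{a_i^2}{2b_{n,i}^2}\Big)-\int|h_n|^2\tau_{b_n}\Big(\sum_i\frac{a_i\omega_i}{2b_{n,i}^2}\Big)^2d\omega.$$

Restrict the last integral to the support of $\hat F$, where its weight converges uniformly. By weak lower semicontinuity, the right side remains nonnegative with $(h,b)$ in place of $(h_n,b_n)$.

Now expand the square. By (4.3), the diagonal terms cancel $\mathcal E_*\sum_ia_i^2/(2b_i^2)$. All cross terms are nonnegative on the support of $h$. Hence

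$$2\sigma^2t_+\mathcal E_*\ge\frac{a_1a_2}{2b_1^2b_2^2}\int|h|^2\tau_b\,\omega_1\omega_2\,d\omega.$$

On that support, $\omega_1\omega_2\ge\omega_1^2/2$ and $\omega_2^2\le4\delta^2$. By (4.3), the integral is at least $b_1^2\mathcal E_*$, and $b_2^2\le2\delta^2/t_-$. We obtain $2\sigma^2t_+\ge a_1a_2t_-/(4\delta^2)$, contradicting (4.2). ∎

## 5 Gaussian Designs II: Reversal of the Weights

For the smooth signals above, the false weights tend to zero with $\lambda$, by Lemma 2. One could hope to remove them by thresholding. This section shows that thresholding fails for general square-integrable signals.

**Theorem 5.** *Let $K$ be of $\ell_1$-type, and suppose some row of $A$ has at least two nonzero entries. There are $c_0>0$ and a dense $G_\delta$ set of signals in $L^2(\mathbb P_U)$ with the following property. For each such signal there is a sequence $\lambda_n\to0$ such that every global minimizer $(b,c)$ of $\mathcal J(\cdot,\lambda_n)$ satisfies*

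$$\|b\|_\infty<1/n,\qquad\|c\|_\infty>c_0.$$

*Proof.* Let $a$ be such a row, with index $j$.

**Step 1: a profile that favors $X_j$.** Decompose $u$ into its coordinate $u_\parallel$ along $a$ and its projection $u_\perp$ on $a^\perp$. Take a nonzero $\gamma\in C_c^\infty(\mathbb R)$ with $\int\gamma=0$, and a smooth compactly supported probability density $\chi$ on $a^\perp$. Put

$$\rho(u)=\gamma(u_\parallel)R^{1-s}\chi(u_\perp/R),\qquad\text{so that}\qquad\hat\rho(\omega)=\hat\gamma(\omega_\parallel)\hat\chi(R\omega_\perp).$$

We draw three conclusions from (4.1).

First, $Q_\rho(0,e_j)$ is positive and does not depend on $R$. Call it $4Q_0$.

Second, $|\hat\chi|\le1$ and $\hat\gamma(0)=0$. By dominated convergence, there is $c_0>0$, independent of $R$, with $Q_\rho(\beta)\le Q_0$ whenever $\|\beta\|_\infty\le c_0$.

Third, suppose $b_i\ge1/n$. We can write $W=t(C_1,\dots,C_d)$, with $t\sim\mu$ and independent standard Cauchy variables $C_k$. Since $a$ has at least two nonzero entries, $(e_i)_\perp\ne0$. Let $\omega$ be the argument of $\hat\rho$ in (4.1), and condition on everything except $C_i$. The component of $\omega$ along $(e_i)_\perp$ then has density at most $Cn$. Thus

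$$\mathbb P(\|\omega_\perp\|\le R^{-1/2})\le2CnR^{-1/2}.$$

As $\hat\chi$ vanishes at infinity, $Q_\rho\to0$ uniformly on $\{\|b\|_\infty\ge1/n\}$ when $R\to\infty$.

Fix $n>1/c_0$. By these conclusions, we can fix $R$ so that

$$Q_\rho\le Q_0\quad\text{on}\quad\mathcal B_n:=\{\|b\|_\infty\ge1/n\}\cup\{\|c\|_\infty\le c_0\}.$$

By continuity, there is $\beta^\circ=(b^\circ,e_j)$ with $b^\circ>0$ and $Q_\rho(\beta^\circ)>3Q_0$.

Let $\|\cdot\|_\circ$ be the RKHS norm of $K(\beta^\circ\circ\cdot)$ on functions of $(u,x_j)$. Its spectral density is comparable to $\prod_i(1+\omega_i^2)^{-1}$. So it is equivalent to a mixed Sobolev norm of the form (2.3), and $C_c^\infty$ is dense. The functional

$$\ell(h)=\int\rho(u)\,\mathbb E\,h(u,a\cdot u+Z_j)\,du$$

has squared dual norm $Q_\rho(\beta^\circ)$. We can therefore choose $h\in C_c^\infty$ with $2\ell(h)-\|h\|_\circ^2\ge3Q_0$.

**Step 2: placing the profile in the tail.** Fix $F_0\in C_c^\infty(\mathbb R^S)$. For small $\epsilon>0$, choose $u_0$ with $p(u_0)=\epsilon^7$. Since $p$ is Gaussian, $p=\epsilon^{7+o(1)}$ uniformly within any fixed distance of $u_0$. Set

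$$\lambda=\epsilon^6,\qquad F_1=\epsilon^4\rho(\cdot-u_0)/p,\qquad F=F_0+F_1.$$

Then $\|F_1\|^2=\epsilon^{1+o(1)}$, and $F_0$ and $F_1$ have disjoint supports for small $\epsilon$.

Translation does not change $Q_\rho$. Taking $g=F_1/\lambda$ in (2.1) thus gives

$$\lambda\mathcal E_\lambda(\beta)\ge\|F_1\|^2-\epsilon^2Q_0\qquad\text{for all }\beta\in\mathcal B_n. \tag{5.1}$$

At $\beta^\circ$, use the predictor

$$f(u,x_j)=F_0(u)e^{-\epsilon^2|x_j|}+\epsilon^{-2}h(u-u_0,x_j-a\cdot u_0).$$

The first term has $\|\cdot\|_\circ$-norm $O(\epsilon^{-1})$, so $\lambda\|f\|_\circ^2\le\epsilon^2\|h\|_\circ^2+O(\epsilon^3)$. Disjointness of supports gives

$$\|F-f\|^2\le O(\epsilon^4)+\|F_1\|^2-2\epsilon^2\ell(h)+\epsilon^{3+o(1)}.$$

Adding these bounds,

$$\lambda\mathcal E_\lambda(\beta^\circ)\le\|F_1\|^2-3\epsilon^2Q_0+o(\epsilon^2). \tag{5.2}$$

**Step 3: a category argument.** Let $\mathcal O_n$ be the set of $F\in L^2(\mathbb P_U)$ such that $\inf\mathcal E_\lambda<\inf_{\mathcal B_n}\mathcal E_\lambda$ for some $\lambda<1/n$. By (5.1) and (5.2), $\mathcal O_n$ is dense.

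For each $\beta$, the map $F\mapsto(\lambda\mathcal E_\lambda(\beta))^{1/2}$ is a seminorm bounded by $\|F\|$. Its infimum over any set of weights is therefore 1-Lipschitz in $F$, so $\mathcal O_n$ is open.

The functions that are not signals form a finite union of proper closed subspaces. By Baire's theorem, the signals in $\bigcap_{n>1/c_0}\mathcal O_n$ form a dense $G_\delta$ set. For each of them and each $n>1/c_0$, some $\lambda_n<1/n$ has no global minimizer in $\mathcal B_n$. For smaller $n$, repeat the first of these values. ∎

## 6 Bounded Designs

The preceding constructions use the unbounded support of $U$. On a cube, more kinds of dependence are harmless, but arbitrarily weak dependence can still defeat the model.

Let $K$ be the Laplace kernel and $S^c=\{d\}$. Let $U$ have a positive density on $[0,1]^S$. Given $U=u$, let $V$ have density

$$1+\epsilon\,w(u,v),\qquad v\in[0,1],$$

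where $0<\epsilon<1$, $w\in C^\infty([0,1]^d)$, $|w|\le1$ and $\int_0^1w\,dv=0$. Call $w$ *additive* if $w(u,v)=\sum_{i\in S}w_i(u_i,v)$.

**Theorem 6.** *(a) If $w$ is additive, there is $\epsilon_0>0$, depending only on $w$ and $s$, such that every signal is recovered when $\epsilon<\epsilon_0$. Moreover, all global minimizers then have $c=0$ at every $\lambda>0$.*

*(b) If $w$ is not additive, then for every $\epsilon\in(0,1)$ some smooth signal is overselected.*

**Example.** Let $X$ have density $1+\epsilon\prod_{i=1}^3(2x_i-1)$ on $[0,1]^3$. Its coordinates are uniform and pairwise independent. The proof of (b) shows that, for $Y=1+\delta X_1X_2$ with $\delta>0$ small, the variable $X_3$ is selected at every small $\lambda$.

On $[0,1]$, the RKHS of $e^{-b|x-x'|}$ has the classical norm

$$\|f\|_b^2=\frac{f(0)^2+f(1)^2}2+\frac b2\int_0^1f^2+\frac1{2b}\int_0^1(f')^2. \tag{6.1}$$

On the cube, the RKHS is the tensor product of these spaces. In particular,

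$$\langle1,f\rangle_b=\int f\,d\nu_b,\qquad\nu_b=\bigotimes_i\tfrac12(\delta_0+\delta_1+b_i\,du_i), \tag{6.2}$$

and $\nu_b$ is a positive measure of mass $\prod_i(1+b_i/2)$.

*Proof of (a).* We may take each $w_i$ smooth with $\int w_i\,dv=0$. Fix $c>0$. For $f$ in the space (6.1), put

$$\bar f=\int f,\qquad\alpha_0=\int f^2,\qquad\alpha_1=\int(f')^2,\qquad\Lambda=c\alpha_0+\alpha_1/c.$$

The number $\frac12(f(0)+f(1))-\bar f=\int(v-\frac12)f'(v)\,dv$ is at most $\sqrt{\alpha_1/12}$ in absolute value. Also $|\bar f|\le\sqrt{\alpha_0}$ and $\Lambda\ge2\sqrt{\alpha_0\alpha_1}$. So (6.1) gives

$$\|f\|_c^2\ge\bar f^2-\sqrt{\alpha_0\alpha_1/3}+\Lambda/2\ge\bar f^2+\Lambda/5. \tag{6.3}$$

Let $Pf(u)=\mathbb E[f(V)\mid U=u]$. Then

$$Pf(u)=\bar f+\epsilon\sum_ih_i(u_i),\qquad h_i(u_i)=\int(f(v)-\bar f)\,w_i(u_i,v)\,dv.$$

Below, $C$ denotes constants depending only on $w$ and $s$. The Poincaré inequality gives $\|h_i\|_{C^1}^2\le C\alpha$, where $\alpha=\min(\alpha_0,\alpha_1)$. Put $\theta=\epsilon\min(c,1)$. Each $h_i$ depends on one coordinate, so $\|h_i\|_{\theta\mathbf 1}^2\le C\alpha/\theta$. By (6.2),

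$$\|Pf\|_{\theta\mathbf 1}^2\le\bar f^2+C\big(\theta\alpha_0+\epsilon\sqrt{\alpha_0\alpha}+\epsilon^2\alpha/\theta\big)\le\bar f^2+3C\epsilon\Lambda.$$

Take $\epsilon_0=1/(30C)$. With (6.3), this yields $\|Pf\|_{\theta\mathbf 1}^2\le\|f\|_c^2-\Lambda/10$. For fixed $c$, the forms $\Lambda$ and $\|f\|_c^2$ are equivalent. Hence $\gamma:=\|P\|^2<1$, where $P$ is viewed as an operator between these two RKHSs.

By the reproducing property,

$$\kappa(u,u'):=\mathbb E[e^{-c|V-V'|}\mid U=u,U'=u']=\big\langle P^*K_{\theta\mathbf 1}(\cdot-u),P^*K_{\theta\mathbf 1}(\cdot-u')\big\rangle_c.$$

Thus $\gamma K_{\theta\mathbf 1}-\kappa$ is a positive semidefinite kernel. So is its product with $K_b$, for any $b$. With $\tilde b=b+\theta\mathbf 1$, this says

$$\langle g,T_{(b,c)}g\rangle\le\gamma\langle g,T_{(\tilde b,0)}g\rangle\qquad\text{for all }g\in L^2(\mathbb P_U).$$

Take $g=g_{(\tilde b,0),\lambda}$. Since $g\ne0$ and $\tilde b>0$, we have $\langle g,T_{(\tilde b,0)}g\rangle>0$. Then (2.2) gives $\mathcal E_\lambda(b,c)>\mathcal E_\lambda(\tilde b,0)$. So every global minimizer has $c=0$, and (F3) gives recovery. ∎

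*Proof of (b).* Put $G_v(u)=\mathbb P(V\le v\mid U=u)-\frac12$. Write $u=(y,z)$ with $y=(u_1,u_2)$. Since $w$ is not additive, after relabeling there are $v_0$ and an interior point $z_0$ with $\partial_1\partial_2G_{v_0}(\cdot,z_0)\not\equiv0$. Choose any smooth $\phi$ such that

$$M_v(z)=\int_{[0,1]^2}\partial_1\partial_2\phi(y)\;\partial_1\partial_2G_v(y,z)\,dy$$

is nonzero at $(v_0,z_0)$. Choose a smooth $\zeta$, compactly supported in the open cube, with $\rho_\zeta(z_0)\ne0$. A translate of a narrow bump will do. If $s=2$, omit $z$ and put $\zeta=\rho_\zeta=1$. Set

$$F=(1+\delta\phi(y))\,\zeta(z),\qquad\xi(z)=\rho_\zeta(z)M_{v_0}(z).$$

Suppose $F$ is not overselected. By Lemma 2, there are global minimizers $(b_n,0)$ at some $\lambda_n\to0$, with $b_n\to b$ and $b$ minimizing $\|F\|_b^2$. We have $b>0$ because $F$ depends on every coordinate.

For $u,u'$ in the cube,

$$\mathbb E[|V-V'|\mid U=u,U'=u']=\tfrac12-2\int_0^1G_v(u)G_v(u')\,dv.$$

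Write $T_n=T_{(b_n,0)}$. Lemmas 1 and 2 give

$$4\int_0^1\langle g_nG_v,T_n(g_nG_v)\rangle\,dv\le\langle g_n,T_ng_n\rangle\le\|F\|_b^2.$$

By the reproducing property and the Cauchy–Schwarz inequality, the integrand is at least

$$\frac{\langle g_nG_v,\xi\rangle^2}{\|\xi\|_{b_n}^2}=\frac{\langle F_n,G_v\xi\rangle_{b_n}^2}{\|\xi\|_{b_n}^2}.$$

The norms $\|\cdot\|_{b_n}$ are equivalent to $\|\cdot\|_b$, with constants tending to $1$. The sequence $F_n$ is bounded in this norm and converges to $F$ in $L^2(\mathbb P_U)$. It therefore converges weakly in the RKHS. Fatou's lemma now yields

$$4\int_0^1\langle F,G_v\xi\rangle_b^2\,dv\le\|F\|_b^2\,\|\xi\|_b^2. \tag{6.4}$$

We show that (6.4) fails for small $\delta$. The norm of $F$ factorizes, so $b=(b_1,b_2,b_\zeta)$, where $(b_1,b_2)$ minimizes $\|1+\delta\phi\|_{(b_1,b_2)}^2$. By (6.2), this quantity is at least

$$(1-2\delta\|\phi\|_\infty)(1+b_1/2)(1+b_2/2).$$

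At the trial point $(\delta^{2/3},\delta^{2/3})$, it is $1+O(\delta^{2/3})$. Hence $b_1,b_2=O(\delta^{2/3})$, and the right side of (6.4) stays bounded as $\delta\to0$.

On the other hand, (6.1) and (6.2) give, uniformly in $v$,

$$\langle F,G_v\xi\rangle_b=\frac{\delta}{4b_1b_2}\Big(\int\rho_\zeta^2M_{v_0}M_v\,dz+o(1)\Big)+O(1).$$

The integral is continuous in $v$ and positive at $v_0$. The prefactor is at least a constant times $\delta^{-1/3}$. So the left side of (6.4) tends to infinity, a contradiction. ∎

## 7 Open Problems

- (*Rough signals*). With several irrelevant variables, Theorem 3(a) needs only the independence of each one from $X_S$. Does recovery of all square-integrable signals require joint independence?
- (*Linear growth*). Theorem 3(b) makes additivity of the conditional laws necessary. What is the exact condition for non-Gaussian designs of linear growth?
- (*Stationary points*). Under condition (i) of Theorem 4, can a local minimizer that is not global retain an irrelevant variable?
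- (*Finite samples*). All results here concern the population objective. How many samples are needed before these false selections become visible?

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\iota:H\to L^2(\mathbb P_X)$ send $f$ to $f(\beta\circ\cdot)$, so that $\iota\iota^*=T_\beta$. Write $g=g_{\beta,\lambda}$. The normal equations show that $\iota^*g$ attains the minimum defining $\mathcal E_\lambda(\beta)$. Its fitted function is $T_\beta g$, and its squared norm is $\langle g,T_\beta g\rangle$. The minimum value is $\langle F,(T_\beta+\lambda)^{-1}F\rangle$. Completing the square gives (2.1).

Put $\Delta=T_\beta-T_{\tilde\beta}$. Substituting $F=(T_{\tilde\beta}+\lambda)g+\Delta g$ gives

$$\mathcal E_\lambda(\tilde\beta)-\mathcal E_\lambda(\beta)=\langle g,\Delta g\rangle+\langle\Delta g,(T_{\tilde\beta}+\lambda)^{-1}\Delta g\rangle.$$

The last term is nonnegative, which proves (2.2).

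Finally, take $\beta=(b,0)$ and $\tilde\beta=(b,\tau^{1/q}e_j)$. The kernel of $\Delta/\tau$ is bounded by $t_+|x_j-x_j'|^q$, which is square integrable. By dominated convergence, the displayed difference equals $\tau\Gamma_j(b,\lambda)+o(\tau)$ as $\tau\to0^+$. At a global minimizer, this forces $\Gamma_j(b,\lambda)\ge0$. ∎

### A.2 Proof of Lemma 2

(a) Let $f_n\in H$ be the optimal predictor at $(\beta_n,\lambda_n)$. Since $\mathcal E_\lambda\le\mathcal E_0$,

$$\lambda_n^{-1}\|F-F_n\|^2+\|f_n\|_H^2\le\mathcal E_*.$$

This gives the first two assertions.

Fix $\lambda'$ with $\|F\|^2/\lambda'>\mathcal E_*$. As $\mathcal E_\lambda$ is nonincreasing in $\lambda$, we have $\mathcal E_{\lambda'}(\beta_n)\le\mathcal E_*$ for large $n$. By (F2), the sequence $\beta_n$ is bounded.

Pass to a subsequence with $\beta_n\to\beta_0$ and $f_n\to f$ weakly in $H$. The map $x\mapsto K(\cdot-x)$ is continuous into $H$, so $f_n(\beta_n\circ x)\to f(\beta_0\circ x)$ for every $x$. Hence $f(\beta_0\circ X)=F(U)$ almost surely, and $\mathcal E_0(\beta_0)\le\|f\|_H^2\le\mathcal E_*$.

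(b) If $\mathcal E_0(b,c)<\infty$, continuity gives $f\in H$ with $f(b\circ u,c\circ v)=F(u)$ everywhere. If $c_j>0$, letting $v_j\to\infty$ and using (F1) gives $F=0$. If $b_i=0$, then $F$ is constant in $u_i$ and vanishes at infinity, so again $F=0$. Both are impossible for a signal. ∎
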